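# Recursive Simulation Based Estimation at a Fixed Sample Size: Counterexamples and a Convergent Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Hong showed that each application of the simulation based estimation (SBE) method improves the asymptotic order of the bias of a performance estimator. They suggested that infinitely many applications may remove the bias. We show that this is false in general. For exponential data and every sample size, we give an increasing, unbounded performance function that has an increasing unbiased estimator, but for which the recursion permanently amplifies the bias by any prescribed factor.

We then give a recursion that converges. Consider a scalar parameter, a stochastically increasing estimator and a bounded increasing performance function, under mild regularity conditions. At every sample size, the new recursion drives the bias to zero if and only if a monotone unbiased estimator exists. For smooth performance functions in regular location and scale models, it needs no stopping rule. The bias is $O(n^{-j-1})$ uniformly over all depths $i\ge j$, and the asymptotic variance is unchanged uniformly over all depths. For normal and exponential data, its limiting bias is $O(\sqrt n\,\beta^{1-\delta})$ for any $\delta>0$. Here $\beta$ is the largest bias, on the parameter scale, of any given uniformly efficient competitor that uses $(1-\epsilon)n$ observations.

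*Keywords:* simulation-based estimation, bias reduction, unbiased estimation, fiducial distribution, EM algorithm

## 1. Introduction

A performance measure $p(\theta)$ of a stochastic model is usually estimated in two steps. The input parameter is estimated from $n$ observations, and the estimate $\hat\theta_n$ is passed to the model. If the model is nonlinear, as a congested queue is, then $p(\hat\theta_n)$ can be badly biased. The SBE method replaces $\hat\theta_n$ by the parameter at which the expected value of the two-step estimator equals its observed value.

Fang and Hong (2018) applied this correction recursively. For each fixed number of recursions, which we call the *depth*, they proved that the bias has a higher order as $n\to\infty$ and that the asymptotic variance is unchanged. They concluded that the bias may be removed as the depth goes to infinity, and they asked how numerical errors accumulate. Their theorem does not cover that limit, because it fixes the depth and lets $n$ grow. An analyst with one data set can only do the opposite.

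This paper studies the limit in the depth. We first show that the recursive SBE can fail even when there is an increasing unbiased estimator for it to find. It fails in an elementary bounded example, and it fails for the maximum likelihood estimator with exponential data at every sample size (Theorem 3.1).

We then change one step. The SBE method evaluates a correction factor at the root of an averaged equation. We instead average the factor over the roots of the single-sample equations. For stochastically increasing scalar models and bounded increasing $p$, this *fiducial recursion* removes the bias whenever any sequence of monotone estimators can (Theorem 3.2). Errors in its steps do not accumulate in its running average (Theorem 3.3).

For many performance functions no unbiased estimator exists, and continued correction might be expected to inflate the variance. We show that monotonicity prevents this (Lemma 4.1). In regular location and scale models with smooth $p$, our bias and variance guarantees therefore hold uniformly in the depth (Theorems 4.1 and 4.2). For normal and exponential data, the recursion also competes with every uniformly efficient estimator, separately for each smooth $p$ and without tuning (Theorem 4.3).

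### Literature Review

The SBE method is due to Phillips and Yu (2009). It is closely related to the nonlinear correction of MacKinnon and Smith (1998) and to indirect inference; see Guerrier et al. (2020). Morgan et al. (2022) recalibrate the inputs of simulation models for the same purpose.

Most results on repeated bias correction concern linear methods, such as the iterated bootstrap (Hall and Martin, 1988; Koltchinskii and Zhilova, 2021) and Taylor expansions (Chang and Kuchibhotla, 2026). In these results the order is fixed or is tuned to $n$. Such control is needed. Jiao and Han (2020) showed that, for binomial data, the infinitely iterated bootstrap leads to Lagrange interpolation and can diverge. Doss and Sethuraman (1989) showed under mild conditions that, if no unbiased estimator exists, driving the bias to zero drives the variance to infinity. Dhaene and Weidner (2023) iterate a linear correction based on a posterior distribution, which is close in spirit to our averaging. We know of no earlier recursion with both higher-order bias and efficiency guarantees that are uniform in the depth.

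Our recursion is the iteration of Richardson (1972) and Lucy (1974), applied to the fiducial densities of Fisher (1930). Vardi and Lee (1993) survey this iteration for positive inverse problems. The descent inequalities in Appendix A.2 go back to Csiszár and Tusnády (1984), and the resulting $1/i$ rate is known; see Aubin-Frankowski et al. (2022). We reprove them in the form we need. Polyanskiy and Wu (2020) study a different self-regularizing effect of positivity. The recursive SBE itself resembles the self-consistent transport iterations of Modi et al. (2025). Our contributions are the counterexamples, the reduction of bias removal to a fiducial mixture problem, and the results of Section 4.

Section 2 describes the two recursions. Section 3 studies them at a fixed sample size, and Section 4 gives the results that are uniform in the depth. Section 5 contains examples and Section 6 concludes. The proofs are in the Appendix.

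## 2. Basic ideas and algorithms

Let $\Theta=(\theta_-,\theta_+)$ be an interval, possibly unbounded, and write $X=\hat\theta_n$.

**Assumption 2.1.** *The function $p$ has a continuous derivative $\nu=p'>0$ on $\Theta$, and it increases from $0$ to $1$.*

For a bounded performance function, the values $0$ and $1$ are a normalization.

**Assumption 2.2.** *Either $X$ has a continuous distribution on $\mathcal Y=\Theta$, or $X$ takes finitely many values $\theta_-=x_0<\dots<x_M=\theta_+$ and $\mathcal Y=\{x_1,\dots,x_M\}$. For every $y\in\mathcal Y$,*
$$\mathbb P_\theta(X\ge y)=\int_{\theta_-}^{\theta}k(y,t)\,dt,$$
*where $k$ is positive and continuous and $k(y,\cdot)$ is a probability density on $\Theta$.*

Thus $X$ is stochastically increasing in $\theta$, and $k(y,\cdot)$ is its fiducial density. Suppose that $X$ is simulated as $H(\theta,\omega)$, with $H$ continuous and increasing in $\theta$. Then $k(y,\cdot)$ is the density of the root of the single-sample equation $H(\theta,\omega)=y$.

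Assumption 2.2 holds for a Bernoulli sample mean and for the following two models.

- The *normal model*: $X$ is the mean of $n$ observations from $N(\theta,1)$.
- The *exponential model*: $X$ is the logarithm of the mean of $n$ exponential observations with mean $e^\theta$. Then $X=\theta+\log(\Gamma_n/n)$, where $\Gamma_n$ is a gamma variable with shape $n$.

We call $g(X)$ a *monotone estimator* if $g$ is nondecreasing with values in $[0,1]$. Like an SBE, it is the model output at a corrected input, namely $p^{-1}(g(X))$. We measure its bias by
$$B(g)=\sup_{\theta}\big|\mathrm E_\theta g(X)-p(\theta)\big|.$$

A probability measure $\mu$ on $\mathcal Y$ defines the monotone estimator $g(x)=\mu\{y:y\le x\}$. Let $\mu_0$ be the measure that gives the two-step estimator $p(X)$. By Fubini's theorem,
$$\mathrm E_\theta g(X)=\int_{\theta_-}^\theta K\mu(t)\,dt,\qquad K\mu(t)=\int k(y,t)\,\mu(dy). \tag{1}$$
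So $g$ is unbiased exactly when $p'$ is the $\mu$-mixture of the fiducial densities. Define $D(\mu)=\int\nu\log(\nu/K\mu)$. Pinsker's inequality and the chi-square bound give
$$B(g)\le\sqrt{D(\mu)/2},\qquad D(\mu)\le\int\frac{(K\mu-\nu)^2}{K\mu}. \tag{2}$$

### 2.1. The recursive SBE

The recursion of Fang and Hong (2018) starts from $\tilde g_0=p$ and sets
$$\tilde g_{i+1}=p\circ b_i^{-1}\circ\tilde g_i,\qquad b_i(\theta)=\mathrm E_\theta\tilde g_i(X). \tag{3}$$
For smooth functions, differentiation gives
$$\tilde g_{i+1}'(x)=\tilde g_i'(x)\,\frac{p'(\tilde\theta)}{b_i'(\tilde\theta)},\qquad \tilde\theta=b_i^{-1}(\tilde g_i(x)). \tag{4}$$
Each step therefore multiplies the slope of the estimator by a correction factor, evaluated at one root.

### 2.2. The fiducial recursion

We average the same factor over the fiducial distribution.

**Algorithm 1** (Fiducial recursion)

**Step 1:** Start from the measure $\mu_0$ of the two-step estimator, and set $i=0$.

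**Step 2:** Compute
$$L_i(y)=\int k(y,\theta)\frac{p'(\theta)}{K\mu_i(\theta)}\,d\theta,$$
and set $\mu_{i+1}(dy)=L_i(y)\,\mu_i(dy)$.

**Step 3:** Increase $i$ and repeat Step 2 as often as desired. At depth $i$, report $g_i(X)=\mu_i\{y:y\le X\}$.

By Fubini's theorem, each $\mu_i$ is a probability measure. Hence each $g_i$ is a monotone estimator.

## 3. Properties at a fixed sample size

### 3.1. The recursive SBE can increase the bias

We begin with a bounded example that satisfies Assumptions 2.1 and 2.2.

**Example 3.1.** Let $\Theta=(0,1)$, and let $X$ take the values $0,\frac13,\frac23,1$ with probabilities
$$\tfrac12(1-\theta)(2-\theta),\qquad\theta^2(1-\theta),\qquad\theta(1-\theta)^2,\qquad\tfrac12\theta(1+\theta).$$
Put $s(\theta)=\theta(1-\theta)(1-2\theta)$ and $p(\theta)=\theta+s(\theta)/4$. The estimator with values $(0,a,1-a,1)$ has bias $(\frac14-a)s(\theta)$, so $a=\frac14$ gives a strictly increasing unbiased estimator.

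Recursion (3) preserves this symmetric form and starts from $a_0=19/54$. The root $\theta_i$ of $b_i(\theta)=a_i$ lies in $(0,\frac12)$, so
$$a_{i+1}=p(\theta_i)=a_i+(a_i-\tfrac14)s(\theta_i)\in(a_i,\tfrac12).$$
The absolute bias increases at every step and at every $\theta\neq\frac12$.

This family is artificial. The next theorem shows that the failure also occurs in the input model of Fang and Hong's experiments.

**Theorem 3.1.** *Consider the exponential model. For every $n\ge1$ and $A>1$, there are $\eta,\omega>0$ such that $p(\theta)=\theta-\eta\sin(\omega\theta)$ is strictly increasing and has the following properties.*

*(a) The uniformly minimum variance unbiased estimator (UMVUE) of $p(\theta)$ exists and is strictly increasing in $X$. All roots in (3) exist and are unique.*

*(b) $B(\tilde g_i)\ge A\,B(\tilde g_1)>0$ for all sufficiently large $i$.*

*(c) There is a fixed interval, covering more than $95\%$ of a period $2\pi/\omega$, over which the increment of $\tilde g_i$ tends to zero geometrically.*

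The iterates thus come to resemble a staircase and stay away from the UMVUE. The cause is the skewness of $X$. At some frequencies the characteristic function of the centered error is negative, so the correction has the wrong sign. The theorem does not contradict the fixed-depth asymptotics of Fang and Hong.

### 3.2. Convergence of the fiducial recursion

For a probability measure $\mu$ on $\mathcal Y$, let
$$\kappa(\mu)=\log\frac{\operatorname{ess\,sup}d\mu/d\mu_0}{\operatorname{ess\,inf}d\mu/d\mu_0},$$
with $\kappa(\mu)=\infty$ if the density does not exist.

**Theorem 3.2.** *Fix $n$. Suppose that Assumptions 2.1 and 2.2 hold and that $D(\mu_0)<\infty$.*

*(a) The sequence $D(\mu_i)$ is nonincreasing and converges to $\inf_\mu D(\mu)$. For every $\mu$ and every $i\ge1$,*
$$D(\mu_i)\le D(\mu)+\kappa(\mu)/i. \tag{5}$$

*(b) If $p(\theta)$ has a monotone unbiased estimator, then $B(g_i)\to0$. If $X$ is also complete and sufficient, then $g_i(X)$ converges to the UMVUE in mean square under every $\theta$.*

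*(c) If $p(\theta)$ has no monotone unbiased estimator, then no sequence of monotone estimators has a bias that tends to zero at every $\theta$.*

In Example 3.1, (2) and (5) give $B(g_i)=O(i^{-1/2})$. The same rate holds in the example of Theorem 3.1. There $p'$ is periodic, so Algorithm 1 runs on a circle, where the proof of (5) is unchanged. The additive constant of $g_i$ is then chosen so that the bias averages to zero over a period.

### 3.3. Accumulation of errors

In practice, $L_i$ is computed by simulation or quadrature.

**Theorem 3.3.** *Suppose that the conditions of Theorem 3.2 hold, but that each step returns a probability measure $\mu_{i+1}=e^{\epsilon_i}L_i\mu_i$. Here $L_i$ is the exact factor for the current $\mu_i$, and $\sup_y|\epsilon_i(y)|\le\epsilon$. Then $\bar g_i=(g_1+\dots+g_i)/i$ satisfies, for every $\mu$ and $i\ge1$,*
$$2B(\bar g_i)^2\le D(\mu)+\kappa(\mu)/i+2\epsilon.$$

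The contribution of the errors does not grow with the depth, even if they are chosen adversarially.

## 4. Properties that are uniform in the depth

We now let $n\to\infty$ and allow the depth to depend on $n$ in any way.

### 4.1. Variance

**Assumption 4.1.** *The moments $n^2\,\mathrm E_\theta(X-\theta)^4$ are bounded, uniformly in $n$ and in $\theta$ on compact subsets of $\Theta$. Whenever $\theta_n\to\theta_0\in\Theta$, we have $\sqrt n(X-\theta_n)\Rightarrow N(0,\sigma^2(\theta_0))$ under $\theta_n$, with $\sigma(\theta_0)>0$.*

The three models of Section 2 satisfy this assumption.

**Lemma 4.1.** *Suppose that Assumptions 2.1, 2.2 and 4.1 hold. For each $n$, let $g^{(n)}$ be the estimator defined by a probability measure on $\mathcal Y$. If $B(g^{(n)})=o(n^{-1/2})$, then $n\,\mathrm E_\theta[g^{(n)}(X)-p(X)]^2\to0$, uniformly on compact subsets of $\Theta$.*

For monotone estimators, a small bias therefore controls the variance. Since $D(\mu_i)\le D(\mu_0)$, the lemma applies at every depth.

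**Theorem 4.1.** *Suppose that Assumptions 2.1, 2.2 and 4.1 hold and that $D(\mu_0)=o(1/n)$. Then, uniformly on compact subsets of $\Theta$,*
$$\sup_{i\ge0}\;n\,\mathrm E_\theta\big[g_i(X)-p(X)\big]^2\to0.$$

Along any sequence of depths, $g_i(X)$ thus has the same normal limit and asymptotic variance as the two-step estimator. It is efficient whenever that estimator is.

### 4.2. Bias

**Assumption 4.2.** *We have $\Theta=\mathbb R$ and $X=\theta+\xi_n$, where $\xi_n$ has a positive continuous density that does not depend on $\theta$. Moreover, $\mathrm E\xi_n=O(1/n)$, and $\mathrm E[\xi_n^2e^{t|\xi_n|}]=O(1/n)$ for every $t>0$. The function $\log p'$ is smooth, and each of its derivatives of order at least one is bounded.*

Scale models take this form on the logarithmic scale. The conditions on $\xi_n$ hold in the normal and exponential models, and they imply Assumption 2.2.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 4.2 hold. For every fixed $j\ge0$, we have $D(\mu_j)=O(n^{-2j-2})$ and*
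$$\sup_{i\ge j}B(g_i)=O(n^{-j-1}).$$

Each recursion gains a factor $1/n$, and later recursions never lose it. The case $j=0$ verifies the condition on $D(\mu_0)$ in Theorem 4.1.

We next compare the recursion with arbitrary efficient estimators. These may be randomized, non-monotone and designed for the particular $p$.

**Theorem 4.3.** *Consider the normal or the exponential model, and suppose that Assumptions 2.1 and 4.2 hold.*

*(a) For each $m$, let $Z_m$ be an estimator based on $m$ observations. Suppose that*
$$\sup_\theta\frac{m\,\mathrm E_\theta[Z_m-p(\hat\theta_m)]^2}{p'(\theta)^2}\to0,\qquad\text{and put}\qquad\beta_m=\sup_\theta\frac{|\mathrm E_\theta Z_m-p(\theta)|}{p'(\theta)}.$$
*Fix $\epsilon,\delta\in(0,1)$ and let $m=\lfloor(1-\epsilon)n\rfloor$. Then there is a constant $C$ such that, for all large $n$ and all $i\ge1$,*
$$B(g_i)\le C\sqrt n\,\beta_m^{1-\delta}+i^{-1/2}.$$

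*(b) Suppose that $|\nu^{(j)}|\le C_0^j\,j!\,\nu$ for some $C_0$ and all $j\ge1$. Then there is $c>0$ such that $B(g_i)\le e^{-cn}+i^{-1/2}$ for all large $n$ and all $i\ge1$.*

Suppose that the bias of a competitor decays faster than every power of $n$. By part (a), the recursion attains at least the same exponent as the depth goes to infinity, up to the arbitrarily small losses $\epsilon$ and $\delta$. It needs no knowledge of that exponent.

### 4.3. Several inputs and non-monotone outputs

Let $\theta\in\mathbb R^d$ collect the parameters of $d$ independent inputs, each following the normal or the exponential model. Let $p$ be smooth with compact support. After a cutoff, this covers any performance function that is smooth near a compact parameter set.

Let $P_0$ be the product of $d$ logistic distribution functions, and let $P_1=P_0+p/C$. For large $C$, both are $d$-variate distribution functions with positive densities. Run Algorithm 1 for each, using its density in place of $p'$ and the product of the fiducial densities as $k$. Call the results $g_{i,0}$ and $g_{i,1}$.

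**Corollary 4.1.** *The estimator $G_i=C(g_{i,1}-g_{i,0})$ satisfies $\sup_{i\ge j}B(G_i)=O(n^{-j-1})$ for every $j$. Moreover, $\sup_i n\,\mathrm E_\theta[G_i(X)-p(X)]^2\to0$ uniformly on compact sets.*

Unlike the scalar estimator, $G_i$ need not lie in the range of $p$.

## 5. Examples

### 5.1. A tail probability

In the exponential model, let $p(\theta)=\exp(-te^{-\theta})$ be the probability that an observation exceeds $t$. We have $\nu(\theta+s)\ge e^{-s}\nu(\theta)$ for $s\ge0$. Hence $K\mu_0\ge c\nu$ for some $c>0$, and $D(\mu_0)<\infty$. For $n\ge2$, the UMVUE is $(1-te^{-X}/n)_+^{n-1}$, which is monotone. By Theorem 3.2, the fiducial recursion converges to it.

### 5.2. The M/M/1/J queue

Let the service rate be $1$ and the arrival rate be $\lambda=e^{-\theta}$. The mean fraction of free capacity is
$$p=1-\frac{\lambda}{J}\frac{d}{d\lambda}\log(1+\lambda+\dots+\lambda^J).$$
The mean of a bounded estimator based on $n$ inter-arrival times is holomorphic on $\operatorname{Re}\lambda>0$. For $J\ge4$, the function $p$ has a pole there, at $e^{2\pi\mathrm i/(J+1)}$. So no bounded unbiased estimator exists, and neither recursion can remove the bias.

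The derivative $\nu$ equals the stationary variance of the number in the system, divided by $J$. It is a rational function of $e^\theta$, is positive on $\mathbb R$, and is asymptotic to $e^{-|\theta|}/J$. Hence $|\nu(z)|\le C\nu(\operatorname{Re}z)$ on a strip around $\mathbb R$. Cauchy's estimates then verify Assumption 4.2 and the condition of Theorem 4.3(b). The fiducial recursion is efficient at all depths, and its limiting bias is exponentially small in $n$.

### 5.3. Bernoulli data

Let $p\in C^3[0,1]$ satisfy Assumption 2.1 with $\min p'>0$. Then $K\mu_0(\theta)=\mathrm E\,p'((S+U)/n)$, where $S$ is binomial$(n-1,\theta)$ and $U$ is an independent uniform variable. Thus $K\mu_0=p'+O(1/n)$ uniformly, and $D(\mu_0)=O(n^{-2})$. The fiducial recursion is efficient and has bias $O(1/n)$, uniformly in the depth.

By contrast, the mean of the infinitely iterated bootstrap estimator is the equispaced Lagrange interpolant of $p$ (Jiao and Han, 2020). For a Runge function plus a steep linear term, its worst-case bias tends to infinity with $n$.

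### 5.4. The recursive example of Fang and Hong

They estimate $e^\lambda$ from the mean $x$ of $n$ exponential observations with mean $\lambda$. Suppose that the roots are sought in $(0,\infty)$. The first step gives $\tilde g_1(x)=\exp\{n(1-e^{-x/n})\}$. Therefore
$$e^n-\tilde g_1(x)\le ne^{n-x/n},\qquad e^n-\mathrm E_\lambda\tilde g_1\ge c\,\mathbb P_\lambda(x\le1)\ge c'(1+\lambda)^{-n}.$$
The second root thus satisfies $1+\tilde\lambda\ge c''e^{x/n^2}$. Consequently, the depth-two SBE $e^{\tilde\lambda}$ has infinite mean for every $n$ and $\lambda$. Their theory excludes this case by bounding the parameter, and the events responsible are too rare to appear in their experiment.

## 6. Conclusions and Future Research

Repeating the SBE method does not in general remove the bias. Under the assumptions of Theorem 3.2, averaging its correction factor over the fiducial distribution removes the bias whenever a monotone unbiased estimator exists. In the regular models of Section 4, this recursion can be continued indefinitely without loss of efficiency.

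Several questions remain open. The performance function in Theorem 3.1 is unbounded. We do not know whether the original recursion can fail in a one-parameter exponential family when $p$ is bounded and has an increasing unbiased estimator. We have not analyzed the simulation cost of one step. Our bounds reach an exponentially small bias only at exponential depth, so an accelerated recursion would be valuable. Finally, the exact criterion of Theorem 3.2 is limited to a scalar parameter.

## Appendix A.

### Appendix A.1. Proof of Theorem 3.1

*Step 1: choice of $p$.* Let $\xi=\log(\Gamma_n/n)$ and $c=\mathrm E\xi$. The Weierstrass product for the gamma function gives
$$\mathrm Ee^{s(\xi-c)}=\prod_{j\ge n}\frac{e^{s/j}}{1+s/j},\qquad\operatorname{Re}s>-n. \tag{A.1}$$
Let $\varphi(\omega)$ be its value at $s=\mathrm i\omega$. The argument of $\varphi(\omega)$ is $\sum_{j\ge n}\{\omega/j-\arctan(\omega/j)\}$, which is continuous and tends to infinity. So there is a sequence $\omega\to\infty$ along which $\varphi(\omega)=-\tau<0$. All limits below are taken along this sequence.

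Keeping only the factors with $j\le\omega$ gives $\tau^2\le2^{-\lfloor\omega-n\rfloor}$ and
$$|\varphi(l\omega)|^2/\tau^2\le\{2/(1+l^2)\}^{\lfloor\omega-n\rfloor},\qquad l\ge2.$$
Hence $\tau\to0$ and $\sum_{l\ge2}|\varphi(l\omega)|=o(\tau)$.

Put $\epsilon=1/(2A)$ and $\eta=\epsilon\tau/\omega$. Multiply $\theta$, $p$ and the estimators by $\omega$, and use the variable $x=\omega(X-c)$. Then $p(\theta)=\theta-\epsilon\tau\sin\theta$, and $x+\epsilon\sin x$ is a strictly increasing unbiased estimator. It is the UMVUE because $X$ is complete and sufficient.

*Step 2: one recursion.* Let $g$ be increasing and continuously differentiable, with $g(x+2\pi)=g(x)+2\pi$. Write $\langle\cdot\rangle$ for the average over $[-\pi,\pi]$, and define
$$h=g-\langle g\rangle,\qquad z=\langle g'e^{-\mathrm ix}\rangle=\mathrm i\langle(h-x)e^{-\mathrm ix}\rangle,\qquad w=\epsilon-2z.$$
All Fourier coefficients of $g'$ have modulus at most one. So $b(\theta)=\mathrm E_\theta g$ satisfies, uniformly in $g$ and $\theta$,
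$$b-p=\langle g\rangle+\tau\operatorname{Im}(we^{\mathrm i\theta})+o(\tau),\qquad b'-p'=\tau\operatorname{Re}(we^{\mathrm i\theta})+o(\tau). \tag{A.2}$$
In particular, $b$ is an increasing bijection of $\mathbb R$, and $b^{-1}(g(x))=h(x)+O(\tau)$. The next iterate $g^+$ lies in the same class as $g$, which completes (a). By (3), (4) and (A.2),
$$g^+=h-\tau\operatorname{Im}(we^{\mathrm ih})+o(\tau),\qquad(g^+)'=g'\,\{1-\tau\operatorname{Re}(we^{\mathrm ih})+o(\tau)\}. \tag{A.3}$$

Initially $h=x+O(\tau)$ and $w=\epsilon+O(\tau)$. The same holds after one step, and (A.3) gives $\langle\tilde g_1\rangle=o(\tau)$. By (A.2), $B(\tilde g_1)=\epsilon\tau+o(\tau)$.

*Step 3: a trapping region.* Let $\delta=0.1$ and $I=[-\pi+\delta,\pi-\delta]$. Suppose that the increment of $g$ over $I$ is at most $\delta$. On $[-\pi,\pi]\setminus I$ we have $|e^{-\mathrm ix}+1|\le\delta$. Therefore $|z+1|\le\delta+\delta/\pi\le2\delta$.

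The complement of $I$ has length $2\delta$, and $g$ increases by $2\pi$ over a period. Hence $|h|\le3\delta$ on $I$. It follows that
$$\operatorname{Re}(we^{\mathrm ih})\ge2\cos(0.3)-0.4>1.5\quad\text{on }I.$$
For large $\omega$, (A.3) gives $(g^+)'\le(1-\tau)g'$ on $I$. So the increment over $I$ remains at most $\delta$ and decays geometrically. Also $|w|>1.5$, so (A.2) gives $B(g)\ge\tau\ge A\,B(\tilde g_1)$. Parts (b) and (c) follow once some iterate enters this region.

*Step 4: entry.* By (A.3), the centered iterates satisfy $h_{i+1}=h_i+\tau F(h_i)+o(\tau)$, where
$$F(h)=-\operatorname{Im}(we^{\mathrm ih})+\langle\operatorname{Im}(we^{\mathrm ih})\rangle.$$
Here $w$ is computed from the second formula for $z$. The map $F$ is bounded and Lipschitz in the supremum norm on $\{|h-x|\le2\pi\}$, a set that contains all the centered iterates.

The equation $\dot h=F(h)$ with $h(0)=x$ has the odd solution
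$$h(t)=2\arctan\{e^{-s(t)}\tan(x/2)\},\qquad\dot s=w=\epsilon+2\langle(x-h)\sin x\rangle,\quad s(0)=0.$$
For $s\ge0$ we have $(x-h)\sin x\ge0$, so $\dot s\ge\epsilon$. Hence $h(t)\to0$ uniformly on $I$. Choose $t_0$ so that the increment of $h(t_0)$ over $I$ is less than $\delta/2$.

By the discrete Gronwall inequality, $h_{\lceil t_0/\tau\rceil}\to h(t_0)$ uniformly. For large $\omega$, this iterate lies in the trapping region. ∎

### Appendix A.2. Proofs of Theorems 3.2 and 3.3

For $\mu$ with $D(\mu)<\infty$, write $L_\mu(y)=\int k(y,\theta)\nu(\theta)/K\mu(\theta)\,d\theta$ and $\mu^+=L_\mu\mu$. Let $Q$ be the joint law
$$Q(dy,d\theta)=k(y,\theta)\frac{\nu(\theta)}{K\mu(\theta)}\,\mu(dy)\,d\theta.$$
Its marginals are $\mu^+$ and $\nu$. Since $K\mu^+/K\mu=\mathrm E_Q[L_\mu\mid\theta]$, Jensen's inequality gives
$$D(\mu)-D(\mu^+)\ge\int\log L_\mu\,d\mu^+=\mathrm{KL}(\mu^+\|\mu)\ge0. \tag{A.4}$$
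This proves that $D(\mu_i)$ is nonincreasing.

We now treat the exact and inexact recursions together, with $\epsilon=0$ in the exact case. By (A.4), $D(\mu_{j+1})\le D(\mu_j)+\epsilon$, so every $D(\mu_j)$ is finite. Let $\kappa(\mu)<\infty$, which implies $D(\mu)<\infty$. We have $L_j=L_\mu\,\mathrm E_Q[K\mu/K\mu_j\mid y]$. A second use of Jensen's inequality gives
$$\int\log L_j\,d\mu^+\ge\mathrm{KL}(\mu^+\|\mu)+\int\nu\log\frac{K\mu}{K\mu_j}\ge D(\mu_j)-D(\mu).$$
Therefore
$$\mathrm{KL}(\mu^+\|\mu_{j+1})\le\mathrm{KL}(\mu^+\|\mu_j)-\{D(\mu_j)-D(\mu)\}+\epsilon.$$
If $c_1\mu_0\le\mu\le c_2\mu_0$, then $\mu^+\le(c_2/c_1)L_0\mu_0$. Thus $\mathrm{KL}(\mu^+\|\mu_1)\le\kappa(\mu)+\epsilon$. Summing over $j$ yields
$$\sum_{j=1}^i\{D(\mu_j)-D(\mu)\}\le\kappa(\mu)+(i+1)\epsilon.$$
For $\epsilon=0$, monotonicity gives (5). For $\epsilon>0$, the convexity of $D$ and (2) give Theorem 3.3.

To identify the limit, take any $\mu$ with $D(\mu)<\infty$. Since $\mu_0$ has full support in $\mathcal Y$, there are probability measures $\pi_l\Rightarrow\mu$ with bounded densities with respect to $\mu_0$. By Scheffé's lemma, $y\mapsto k(y,\cdot)$ is continuous into $L^1$. Hence $K\pi_l\to K\mu$ in $L^1$, and almost everywhere along a subsequence.

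Fix $t\in(0,1)$. The measure $\pi_l'=(1-t)\pi_l+t\mu_0$ has finite $\kappa$. Also, $\log(\nu/K\pi_l')$ is bounded above by the $\nu$-integrable function $\log\{\nu/(tK\mu_0)\}$. By (5) and the reverse Fatou lemma along the subsequence,
$$\lim_iD(\mu_i)\le\limsup_lD(\pi_l')\le D(\mu)-\log(1-t).$$
Letting $t\to0$ proves (a).

Suppose that $g$ is monotone and unbiased. Letting $\theta\to\theta_\pm$ shows that $g$ runs from $0$ to $1$. So $g$ agrees almost surely with the estimator of a probability measure $\mu$ on $\mathcal Y$. By (1), $D(\mu)=0$. Then (a) and (2) give $B(g_i)\to0$.

By Helly's theorem, every sequence of monotone estimators has a pointwise convergent subsequence. If the biases tend to zero, bounded convergence shows that the limit is a monotone unbiased estimator. This proves (c). If $X$ is complete and sufficient, every such limit of $(g_i)$ equals the UMVUE almost surely. Bounded convergence then completes (b). ∎

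### Appendix A.3. Proofs of Lemma 4.1 and Theorem 4.1

Write $g=g^{(n)}$, let $\mu$ be its measure and $b$ its mean function, and put $s_n=n^{-1/2}$. Let $S\subset S'\subset\Theta$ be compact intervals, with $S$ in the interior of $S'$.

By Chebyshev's inequality, there is a constant $R$ such that, for large $n$,
$$\mathbb P_{\theta+Rs_n}(X\ge y)-\mathbb P_{\theta-Rs_n}(X\ge y)\ge\tfrac12$$
whenever $\theta\in S'$ and $|y-\theta|\le s_n$. The left side is nonnegative for every $y$. Integrating against $\mu$ gives
$$\tfrac12\mu[\theta-s_n,\theta+s_n]\le b(\theta+Rs_n)-b(\theta-Rs_n)\le Cs_n. \tag{A.5}$$
Since $g$ is bounded, it follows that $|g(x)-g(\theta)|\le C(s_n+|x-\theta|)$ for all $\theta\in S$ and $x\in\mathbb R$. Putting $x=X$ and taking expectations gives $|g(\theta)-p(\theta)|\le Cs_n$ on $S$.

Let $\theta_n\in S$ converge to $\theta_0$, and define
$$\gamma_n(z)=\{g(\theta_n+zs_n)-p(\theta_n)\}/s_n.$$
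These functions are nondecreasing and satisfy $|\gamma_n(z)|\le C(1+|z|)$. By Helly's theorem, every subsequence has a further subsequence that converges to a nondecreasing $\gamma$ at its continuity points.

Under $\theta_n+hs_n$, the variable $(X-\theta_n)/s_n$ converges in law to $h+\sigma(\theta_0)Z$, where $Z$ is standard normal. Its second moments are bounded. The bias condition therefore gives
$$\mathrm E\,\gamma(h+\sigma(\theta_0)Z)=p'(\theta_0)h\qquad\text{for all }h\in\mathbb R.$$
Completeness of the normal location family gives $\gamma(z)=p'(\theta_0)z$ almost everywhere, and monotonicity extends this to every $z$. Hence $\gamma_n(0)\to0$. Since $(\theta_n)$ was arbitrary, $\sup_S|g-p|=o(s_n)$ for every compact interval $S$. Finally, uniformly in $\theta\in S$,
$$n\,\mathrm E_\theta[g(X)-p(X)]^2\le n\sup_{S'}|g-p|^2+n\,\mathbb P_\theta(X\notin S')\to0,$$
by the fourth-moment bound. This proves the lemma.

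For the theorem, (2) and (A.4) give $B(g_i)\le\sqrt{D(\mu_0)/2}=o(n^{-1/2})$ for all $i$. Apply the lemma to $g_{i_n}$ for an arbitrary sequence $(i_n)$. ∎

### Appendix A.4. Proof of Theorem 4.2

Let $\|f\|_r=\max_{l\le r}\sup|f^{(l)}|$, and define
$$Uf(\theta)=\frac{\mathrm E[(f\nu)(\theta+\xi_n)]}{\nu(\theta)},\qquad Vf(y)=\mathrm Ef(y-\xi_n).$$
Assumption 4.2 gives $|\nu^{(l)}|\le C_l\nu$, $|(1/\nu)^{(l)}|\le C_l/\nu$ and $\nu(\theta+s)\le e^{C|s|}\nu(\theta)$. Expand the derivatives of $f\nu$ and $f$ to first order, with second-order remainders. The moment conditions then give, for large $n$,
$$\|Uf-f\|_r+\|Vf-f\|_r\le C_rn^{-1}\|f\|_{r+2}. \tag{A.6}$$

Write $\mu_j=f_j\mu_0$ and $h_j=1/Uf_j-1$. Since $K\mu_j=\nu\,Uf_j$, the recursion reads $f_{j+1}=f_j(1+Vh_j)$, with $f_0=1$. We claim that, in every norm $\|\cdot\|_r$,
$$f_j=1+O(n^{-1}),\qquad h_j=O(n^{-j-1}).$$
For $j=0$, this follows from (A.6). Suppose that it holds for $j$. The bound on $f_{j+1}$ is immediate. Each of $U-\mathrm{Id}$, $V-\mathrm{Id}$ and multiplication by $f_j-1$ gains a factor $1/n$. Hence $U(f_jVh_j)=h_j+O(n^{-j-2})$, and
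$$Uf_{j+1}=\frac1{1+h_j}+h_j+O(n^{-j-2})=1+O(n^{-j-2}).$$
This proves the claim. By (2), $D(\mu_j)\le\int\nu(Uf_j-1)^2/Uf_j=O(n^{-2j-2})$. The bound for all $i\ge j$ follows from (A.4) and (2). ∎

### Appendix A.5. Proof of Theorem 4.3

If a probability measure $\mu$ satisfies $\frac12\le d\mu/d\mu_0\le\frac32$, then (2) and (5) give
$$B(g_i)\le\sqrt{D(\mu)}+i^{-1/2}. \tag{A.7}$$
For large $n$, (A.6) also gives $K\mu\ge\nu/3$, so $D(\mu)\le3\sup|K\mu/\nu-1|^2$. In each part we construct such a $\mu$.

*Part (a).* In both models, $\hat\theta_m=\hat\theta_n+\zeta$, where $\zeta$ is independent of $\hat\theta_n$. Let $q$ and $\phi$ be the densities of $\zeta$ and $\xi_m$. We first show that
$$q\le C\phi,\qquad|q'|\le C\sqrt n\,\phi,\qquad\int(\phi^{(r)})^2/\phi\le C_rn^r. \tag{A.8}$$
In the normal model these bounds are immediate, because $\operatorname{Var}\zeta/\operatorname{Var}\xi_m\to\epsilon<1$.

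In the exponential model, put $N=n-m$. Then $me^\zeta/n$ has the beta$(m,N)$ law, and $\phi(z)$ is proportional to $\exp(mz-me^z)$. With $s=m(e^z-1)/N\in(-m/N,1)$, direct calculation gives
$$\frac q\phi=R_ne^{Ns}(1-s)^{N-1},\qquad\frac{q'}q=\frac{m/N-(n-1)s}{1-s}.$$
Stirling's formula gives $R_n\sim\sqrt{n/N}$. On this range, $(1-s)e^s\le e^{-cs^2}$ for some $c>0$ depending on $\epsilon$. This yields the first two bounds. For the third, $\phi^{(r)}/\phi$ is a fixed linear combination of terms $\{m(1-e^z)\}^a(me^z)^b$ with $a+2b\le r$. Each has $L^2(\phi)$ norm $O(m^{r/2})$.

By sufficiency, $u(x)=\mathrm E[Z_m\mid\hat\theta_m=x]-p(x)$ does not depend on $\theta$. It satisfies $\mathrm E_\theta u(\hat\theta_m)^2=o(1/n)\,\nu(\theta)^2$, uniformly in $\theta$. The Rao–Blackwell estimator
$$\bar g(x)=\mathrm E[(p+u)(x+\zeta)]$$
has the same bias as $Z_m$. It is absolutely continuous, with
$$\bar g'(x)=\mathrm E\nu(x+\zeta)-\int u(x+z)q'(z)\,dz.$$
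By (A.8), the first term is $\{1+o(1)\}\nu(x)$. The second is at most $C\sqrt n\,\mathrm E_x|u(\hat\theta_m)|=o(1)\nu(x)$ in absolute value. Both estimates are uniform in $x$. Similarly, $|\bar g-p|\le C\nu$, and $\nu$ vanishes at infinity because it is integrable and Lipschitz. Thus $\bar g$ is the distribution function of a probability measure $\mu$ with $d\mu/d\mu_0\to1$ uniformly.

Let $\Delta$ be the bias of $Z_m$, so that $\Delta'=K\mu-\nu$. The Cauchy–Schwarz inequality, (A.8) and Assumption 4.2 give $|\Delta^{(r)}|\le C_rn^{(r-1)/2}\nu$ for $r\ge1$. For $r\ge2$ and $0<h\le1$, the standard interpolation inequality on $[\theta,\theta+h]$ gives
$$|\Delta'(\theta)|\le C_r\{h^{-1}\beta_m+h^{r-1}n^{(r-1)/2}\}\,\nu(\theta).$$
We have $\beta_m\to0$, and the case $\beta_m=0$ is trivial. Taking $h=n^{-1/2}\beta_m^{1/r}$ with $r\ge1/\delta$ gives $|K\mu/\nu-1|\le C\sqrt n\,\beta_m^{1-\delta}$. Now apply (A.7).

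*Part (b).* Let $M(s)=\mathrm Ee^{s\xi_n}$. In both models, $M$ has no zeros on $|s|\le n/2$, and there $|\log M(s)|\le C(1+|s|^2/n)$. For the exponential model, this follows from (A.1).

Write $1/M(s)=\sum_ja_js^j$. Apply Cauchy's estimate at radius $\sqrt{nj}/2$. Also use $|x|^j/j!\le R^{-j}e^{R|x|}$ with $R=\sqrt{nj}/4$. For large $n$ and $1\le j\le n$, these give
$$|a_j|+\frac{\mathrm E[|\xi_n|^je^{C_0|\xi_n|}]}{j!}\le\Big(\frac C{\sqrt{nj}}\Big)^j. \tag{A.9}$$

Take $N=\lfloor c_1n\rfloor$ and $\rho=\sum_{j<N}a_j\nu^{(j)}$. Then $\int\rho=1$. For small $c_1$,
$$|\rho/\nu-1|\le\sum_{1\le j<N}(C\sqrt{j/n})^j\le\tfrac12.$$
Let $\mu$ have density $\rho$, so that $K\mu(\theta)=\sum_{j<N}a_j\,\mathrm E\nu^{(j)}(\theta+\xi_n)$. Expand the $j$th term by Taylor's formula, with a remainder of order $N-j$. The main terms sum to $\nu(\theta)$, because $M\cdot(1/M)=1$. By (A.9) and the inequality $j^j(N-j)^{N-j}\ge(N/2)^N$, the remainders give
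$$|K\mu/\nu-1|\le N(C\sqrt{N/n})^N.$$
For small $c_1$, this is exponentially small in $n$. Now apply (A.7). ∎

### Appendix A.6. Proof of Corollary 4.1

The density of $P_1$ is that of $P_0$ plus $\partial_1\cdots\partial_dp/C$. This perturbation has compact support and integral zero. For large $C$, both densities are therefore positive, and their logarithms have bounded derivatives of every positive order.

In the product model, the mean of $\mu\{y:y\le X\}$ is the $d$-variate distribution function of $K\mu$. So (2), (A.4) and Appendix A.4 apply, with multi-indices in the norms. This gives the bias bound.

For the variance, let $g$ be any of the iterates, $b$ its mean function, and $v=s_n(1,\dots,1)$. Choose $R$ so that all coordinates of $X-\theta$ are at most $(R-1)s_n$ in absolute value with probability at least $\frac12$. Coordinatewise monotonicity gives
$$\tfrac12\{g(\theta+v)-g(\theta-v)\}\le b(\theta+Rv)-b(\theta-Rv)\le Cs_n.$$
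This bounds the oscillation of $g$ on the cube $[\theta-v,\theta+v]$ and replaces (A.5). Helly's theorem holds for coordinatewise monotone functions, and their discontinuities form a Lebesgue null set. The rest of Appendix A.3 is unchanged. Subtracting the results for $P_1$ and $P_0$ completes the proof. ∎
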